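# Simulated Quantum Annealing via Slice Merging: Polynomial Convergence and Separation From Classical and Quantum Annealing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article studies simulated quantum annealing (SQA) with local moves in the stage where the transverse field is zero and the Trotter slices merge. We consider a schedule that starts from the equilibrium of a weak transverse field and then switches the field off. We apply it to the two-dimensional Gaussian random-field Ising model at any disorder strength, and to bounded-degree spin glasses with sufficiently strong random fields or dilution. The residual energy per site decays as a power of the computing effort, uniformly in the number $d$ of sites, and an exact ground state is found in polynomial time. The exponents obtained are large. On the same instances, single-spin simulated annealing needs time $\exp(c\sqrt d)$ under every instance-independent schedule. For the spin glasses in which couplings and fields vanish with positive probability, coherent quantum annealing needs superpolynomial time under every instance-independent monotone schedule. SQA can therefore be superpolynomially faster than the process it was designed to imitate.

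**KEYWORDS**

Combinatorial optimization; Hamming distance; Random-field Ising model; Residual energy; Simulated quantum annealing

## 1. Introduction

Many combinatorial optimization problems amount to finding a ground state of an Ising model. Simulated annealing (SA) searches for one by running a Markov chain at a falling temperature (Kirkpatrick, Gelatt, and Vecchi 1983). Quantum annealing (QA) evolves a quantum system under a falling transverse field (Kadowaki and Nishimori 1998). Simulated quantum annealing (SQA) imitates QA by Markov chain Monte Carlo on a ring of coupled copies of the model, called Trotter slices (Martoňák, Santoro, and Tosatti 2002). It serves both as an optimizer and as a reference for judging annealing devices. See Boixo et al. (2014) for the latter use.

The main question about these methods is how they compare in finite time on large disordered instances. A standard measure is the residual energy, the excess of the output over the minimum. Huse and Fisher (1986) argued that for SA it decays no faster than $(\log t)^{-2}$ in the annealing time $t$. Santoro et al. (2002) predicted $(\log t)^{-\zeta}$ with $\zeta$ up to about 6 for QA. Sarjala, Petäjä, and Alava (2006) fitted exponents $\zeta$ between 2 and 6 to SQA on the random-field Ising model. For spin glasses, Heim et al. (2015) traced the observed advantage of SQA over SA to a coarse Trotter step and to reading out the best slice. For random chains, Zanca and Santoro (2016) found numerical evidence of a power law for the imaginary-time Schrödinger equation, which is a different evolution from SQA.

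Rigorous results are fewer. The convergence theorems of Morita and Nishimori (2008), Hu and Wang (2021), and Kimura and Nishimori (2022) let time tend to infinity for a fixed system. Recent work such as Vuong (2026) concerns the complexity of equilibrium computations. The result closest to ours is that of Crosson and Harrow (2016), who proved an exponential advantage of SQA over SA for a designed cost function of the Hamming weight, which is not a pairwise Ising energy. Hastings (2013) and Andriyash and Amin (2017) gave examples in which SQA is slower than the quantum process.

Our starting point is the data augmentation of Hu and Wang (2021). It presents SQA as parallel SA chains whose total neighboring Hamming distance is controlled by the transverse field. At zero field this distance cannot increase, and the slices merge. Hu and Wang regard an early arrival at this stage as a premature stop, since ergodicity is lost, and they explain its outcome by the majority of the slices.

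This article shows that, on a long ring with a small total Hamming distance, merging is itself an efficient optimizer. A small block of slices that is certifiably optimal on a set of sites takes over the ring on that set, whatever happens elsewhere. We deduce a power law for the residual energy of SQA on two random ensembles, one of them the two-dimensional random-field model. The Trotter step tends to zero and a random slice is read out, so neither effect identified by Heim et al. is involved. For a diluted ensemble, we then prove that no instance-independent monotone schedule gives coherent QA a power law. To our knowledge, these are the first superpolynomial separations of SQA from SA and from coherent QA on bounded-degree Ising models with independent random parameters.

Section 2 defines the three methods and the ensembles. Section 3 describes the merging schedule, and Section 4 gives its convergence theory. Section 5 contains the lower bounds for SA and QA, and Section 6 discusses limitations. The proofs are collected in the appendices.

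## 2. Classical and Quantum Annealing With Random Ising Models

### 2.1. The Ising Model and Two Ensembles

Let $(\mathcal V,\mathcal E)$ be a graph with $d\ge2$ sites. The energy of $s\in\{\pm1\}^{\mathcal V}$ is

$$H(s)=-\sum_{(i,j)\in\mathcal E}J_{ij}s_is_j-\sum_{i}h_is_i. \tag{1}$$

Set $J_{ij}=0$ off $\mathcal E$, and write

$$\phi_i(s)=h_i+\sum_jJ_{ij}s_j,\qquad R_i=|h_i|+\sum_j|J_{ij}|.$$

Flipping $s_i$ changes the energy by $2s_i\phi_i(s)$. We consider two ensembles, in each of which all random parameters are independent.

**(M1)** *Random-field Ising model.* The graph is the $L\times L$ torus, $L\ge3$. Every edge has $J_{ij}=1$, and $h_i\sim N(0,\sigma^2)$ for an arbitrary $\sigma>0$. Here we put $\Delta=4$.

**(M2)** *Spin glass with strong fields or dilution.* The graph is connected, with degrees at most $\Delta$. Each $J_{ij}$ is uniform on $[-1,1]$ with probability $p_J\in(0,1]$ and is zero otherwise. Each $h_i$ is $N(0,\sigma^2)$ with probability $p_h\in(0,1]$ and is zero otherwise. We assume $\sigma>0$ and

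$$(\Delta-1)\,p_J\,\mathbf P(|h_i|<\Delta+1)<1. \tag{2}$$

For example, (2) holds on a Chimera graph ($\Delta=6$) with $p_J=p_h=0.9$ and large $\sigma$.

For an algorithm with output $\hat s$, the residual energy per site and the success probability are

$$\varepsilon=d^{-1}\,\mathbf E[H(\hat s)-\min H],\qquad p=\mathbf P(H(\hat s)=\min H).$$

Both are averaged over the instance and the algorithm. A schedule is *instance-independent* if it does not depend on the couplings and fields. It may depend on the graph and the ensemble. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\sigma,\Delta,p_J,p_h$, and they may change from line to line.

### 2.2. Simulated Annealing (SA)

SA starts from a uniform configuration. Each site proposes flips at the times of a rate-one Poisson process. A proposal at time $v$ is accepted with probability $\min\{1,e^{-2\beta(v)s_i\phi_i(s)}\}$. The schedule $\beta(\cdot)\ge0$ is any measurable function, and the output is the final state.

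### 2.3. Quantum Annealing (QA)

Let $\mathbf H$ be the diagonal matrix with entries $H(s)$, and let $\sigma_i^x$ be the Pauli matrix that flips site $i$. QA starts from the uniform superposition, evolves by

$$\mathrm i\,\partial_v\Psi=\Big(B(v)\mathbf H-A(v)\sum_i\sigma_i^x\Big)\Psi,$$

and finally measures all spins in the $z$ basis. The functions $A$ and $B$ are measurable, with values in $[0,1]$ and $A+B>0$. The schedule is *monotone* if $A/(A+B)$ is nonincreasing. Pauses and jumps are allowed, and the evolution need not be adiabatic.

### 2.4. Simulated Quantum Annealing (SQA)

The state of SQA is a configuration matrix $\mathbf s=(s^k)$ of $\tau$ slices, with $k$ taken modulo $\tau$. The sequence $(s_i^k)_k$ is the *worldline* of site $i$. It has a *kink* at position $k+\frac12$ if $s_i^k\ne s_i^{k+1}$. The total neighboring Hamming distance $\Lambda(\mathbf s)$ is the number of kinks. At temperature $T$ the target distribution is

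$$p_{\rm SQA}(\mathbf s)\propto\exp\Big\{-bB\sum_kH(s^k)\Big\}\,\theta^{\Lambda(\mathbf s)},\qquad b=\frac1{\tau T},\quad\theta=\tanh(bA). \tag{3}$$

Each entry $(i,k)$ proposes flips at rate one. Suppose that a flip would change $\Lambda$ by $\ell\in\{-2,0,2\}$, and put $y=e^{-2bBs_i^k\phi_i(s^k)}$. The usual Metropolis rule, SQA-PI, accepts with probability $\min\{1,y\theta^\ell\}$. The data augmentation kernel SQA-DA of Hu and Wang (2021, eq. (11)) accepts with probability $\min\{1,y\}\min\{1,\theta^\ell\}$. Our results hold for both rules. Global moves are not used.

## 3. Slice Merging Algorithm for SQA

### 3.1. The Merging Schedule

The *merging dynamics* is SQA with $A=0$ and $B=1$. It never creates kinks. A flip that moves a kink by one position has rate $\min\{1,y\}$. A flip that deletes two adjacent kinks has a rate between $\min\{1,y\}$ and 1. The *output* of a run of duration $t$ is a uniformly chosen slice at a uniformly chosen time in $[0,t]$.

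For an even integer $q\ge4$, set

$$T=q^{-26},\qquad\tau=q^{58},\qquad t=q^{102}. \tag{4}$$

The *merging schedule* has two steps.

*Step 1:* Draw $\mathbf s$ from (3) with $A=qT$ and $B=0$.

*Step 2:* Run the merging dynamics for duration $t$ and return its output.

Step 1 draws from the equilibrium of the transverse field alone, which corresponds to the initial state of QA. Its worldlines are independent and can be sampled directly at expected cost $O(\tau)$ each (see Appendix C). The schedule is instance-independent and monotone. We measure its effort by

$$N=\tau t=q^{160},$$

the expected number of proposals per site, counting all slices. The exponents in (4) have not been optimized.

### 3.2. Interpretation of the Merging Dynamics

The following picture is informal. When $b$ is small, a kink between slices $s^k$ and $s^{k+1}$ performs a random walk with drift about $b\{H(s^{k+1})-H(s^k)\}$. For a single site this is the biased voter model (Schwartz 1977). When several kinks separate two blocks of slices, their drifts add up to $b$ times the energy difference of the blocks. The energies of the intermediate slices cancel, so barriers play no role and the lower block grows. For a ferromagnet, the motion resembles gradient descent on the Lovász (1983) extension of $H$.

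This separates two tasks that slow annealing must perform together. Step 1 supplies candidate patterns, since every pattern on a set of up to $c\log q$ sites is likely to appear on some long block. Step 2 compares their classical energies, with no transverse field to shift them. The comparison is local, so different parts of the output can originate in different blocks.

## 4. Convergence Theory

### 4.1. Fixed Instances

We first specify when a pattern is optimal regardless of its surroundings. Let $D\subset\mathcal V$ be the disjoint union of $D_0$ and $D_1$, either of which may be empty, and let $x\in\{\pm1\}^D$. Let $\mathcal E_0$ consist of the edges inside $D_0$ with $J_{ij}x_ix_j>0$. For $i\in D_0$ and $S\subset D_0$, define

$$a_i=h_ix_i-\sum_{j:(i,j)\notin\mathcal E_0}|J_{ij}|,\qquad F(S)=\sum_{i\in S}a_i+\sum_{i\in S}\ \sum_{j\notin S:\,(i,j)\in\mathcal E_0}|J_{ij}|.$$

**Definition 1.** The pair $(D,x)$ is a *certificate with margin* $\delta>0$ if the following hold.

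(C1) $F(S)\ge\delta$ for every nonempty $S\subset D_0$.

(C2) All couplings between $D_1$ and $\mathcal V\setminus D$ vanish. Let $H_1$ be the sum of the terms of (1) that involve $D_1$, with the spins of $D_0$ fixed at $x$. Then $x$ restricted to $D_1$ minimizes $H_1$, and every nonminimal value of $H_1$ is at least $\min H_1+\delta$.

A configuration is *correct on $D$* if it equals $x$ on $D_0$ and its restriction to $D_1$ minimizes $H_1$.

If a configuration differs from $x$ on exactly the subset $S$ of $D_0$, then flipping $S$ lowers its energy by at least $2F(S)$. Hence every ground state is correct on $D$. Condition (C1) is a form of the persistency property of Hammer, Hansen, and Simeone (1984). Condition (C2) allows frustration and ties.

**Theorem 1.** Let $Q\ge2$, and let $(D,x)$ be a certificate with margin $1/Q$ such that $R_i\le Q$ on $D$. Suppose that $T\le Q^{-13}$ and $\tau T\ge Q^{16}$, and that the initial configuration matrix has the following properties.

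(i) The worldlines of $D$ carry at most $Q$ kinks in total.

(ii) All slices within distance $\tau/Q$ of some slice equal $x$ on $D$.

Run the merging dynamics for duration $t=Q^6\tau^2T$. Then the output is correct on $D$ with probability at least $1-C_0/Q$, where $C_0$ is a universal constant. Also, with probability at least $1-C_0/Q$, all slices equal $x$ on $D_0$ at time $t$.

*Remark 1.* Nothing is assumed about the size of the graph or the initial worldlines outside $D$. The winning block initially occupies a fraction of only about $2/Q$ of the ring. In this regime, therefore, the majority of the slices does not decide the outcome.

**Corollary 1.** Consider any graph, any couplings $J_{ij}\ge0$, and any fields. Suppose that the ground state is unique and that all other energies exceed the minimum by at least $\gamma>0$. Start from $\lfloor\tau/2\rfloor$ consecutive all-plus slices, with the remaining slices all-minus. Let $Q\ge\max\{8,2d,2/\gamma,\max_iR_i\}$, and take $T,\tau,t$ as in Theorem 1. Then all slices equal the ground state at time $t$ with probability at least $1-2C_0/Q$.

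### 4.2. Random Instances

For random instances no special initial state is needed.

**Theorem 2.** Under (M1) or (M2), SQA with the merging schedule satisfies, for every $d$ and every even $q\ge4$,

$$\varepsilon\le CN^{-c},\qquad p\ge1-CdN^{-c}. \tag{5}$$

In particular, it finds an exact ground state with probability at least $1-1/d$ using polynomially many proposals in $d$.

*Remark 2.* The first bound in (5) is uniform in $d$, so it is not a finite-size effect. It shows that the logarithmic laws recalled in Section 1 do not limit SQA on these ensembles. It says nothing about the gradual schedules for which those laws were proposed.

*Remark 3.* Theorem 2 of Hu and Wang (2021) requires the transverse field to remain above a slowly decaying positive bound. The merging schedule violates that condition, and its chain is not ergodic. Our proof uses a drift inequality for the kinks and involves no mixing estimate.

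## 5. Comparison With Classical and Quantum Annealing

### 5.1. Simulated Annealing

The next result makes the two-level argument of Huse and Fisher (1986) rigorous for our ensembles. We include it as a baseline.

**Theorem 3.** Under (M1) or (M2), let $t\ge2$. SA with any instance-independent schedule of duration at most $t$ satisfies

$$\varepsilon\ge c(\log t)^{-2},\qquad p\le\exp(-cd/\log t).$$

By a union bound, at most $t$ runs of duration at most $t$ cannot find a ground state with probability $1/2$, for large $d$, unless $t\ge\exp(c\sqrt d)$. Thus the benefit of the slices in Theorem 2 cannot be obtained from independent restarts.

### 5.2. Quantum Annealing

**Theorem 4.** Assume (M2) with $p_J<1$ and $p_h<1$. For every $\alpha>0$ there are $c_\alpha>0$ and $d_\alpha$, depending also on the ensemble parameters, with the following property. For $d\ge d_\alpha$ and $t\ge1$, QA with any instance-independent monotone schedule of duration at most $t$ satisfies

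$$\varepsilon\ge c_\alpha t^{-\alpha},\qquad p\le\exp(-c_\alpha d\,t^{-\alpha}).$$

Consequently, the probability that polynomially many such runs of polynomial duration find a ground state tends to zero as $d\to\infty$.

*Remark 4.* The obstruction is an avoided level crossing at weak transverse field, as described by Amin and Choi (2009) and Altshuler, Krovi, and Roland (2010). Roberts et al. (2020) studied a free-fermion example. A small gap alone does not prove Theorem 4, because a nonadiabatic schedule might deliberately reach the crossing in the excited state. We exclude this by showing that a monotone schedule cannot reliably detect the sign of a small energy difference.

Table 1 collects the three results.

**Table 1.** Performance under (M2) with $p_J,p_h<1$ and instance-independent schedules. The SA and SQA rows also hold under (M1).

| Method | Residual energy per site | Effort for an exact ground state |
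|---|---|---|
| SA, any schedule | at least $c(\log t)^{-2}$ | at least $\exp(c\sqrt d)$ |
| QA, any monotone schedule | at least $c_\alpha t^{-\alpha}$ for each $\alpha>0$ and $d\ge d_\alpha$ | superpolynomial |
| SQA, merging schedule | at most $CN^{-c}$ | polynomial |

## 6. Conclusion and Discussion

We have given a finite-time analysis of the stage of SQA in which the total neighboring Hamming distance cannot increase. This stage selects among the slices locally and by classical energy. On the ensembles (M1) and (M2) it yields polynomial convergence, which SA cannot achieve. On (M2) with $p_J,p_h<1$, monotone QA cannot achieve it either. Good scaling of SQA is therefore not sufficient evidence for good scaling of a coherent annealer, even when the Trotter step is small and a random slice is measured.

The results have several limits. The exponents in (4) are far too large for practice. Both ensembles can be solved efficiently by specialized methods, namely minimum cuts and enumeration over small clusters, so our theorems compare annealing methods and do not solve a hard optimization problem. Theorem 4 does not cover (M1), nonmonotone or instance-dependent schedules, or open quantum systems. The zero-field $\pm1$ instances studied numerically by Hu and Wang (2021) lie outside our ensembles, and we do not explain their bimodal histograms. It would be useful to find the best exponent in (5), and to determine how gradually the transverse field can be removed before the power law is lost.

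## Appendix A. Proof of Theorem 1

*Proof.* In this appendix $C$ is universal, and "kink" means a kink on a worldline of $D$. We may assume that $Q\ge10$ and that the block in (ii) is centered at slice 0. Put $\kappa=bQ$. The assumptions give

$$b\le Q^{-16},\qquad b\tau\ge Q^{13},\qquad\tau\ge Q^{29},\qquad t=Q^6\tau/b. \tag{A.1}$$

Let $\mathcal L$ be the generator of the merging dynamics. There are never more than $Q$ kinks. Hence at most $2Q$ flips on $D$ have positive rate, and each of them has rate in $[1-2\kappa,1]$.

Call a state *singular* if some worldline of $D$ has two kinks at distance 1. Call it *crowded* if it is not singular and two kinks share a position. Call it *regular* otherwise. In a nonsingular state, the possible flips on $D$ are exactly the steps of one kink by $\pm1$.

**Lemma 1.** During $[0,t]$, the expected time in singular states is at most $Q$, and the expected time in crowded states is at most $CQ^{-13}t$.

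*Proof.* In a singular state a deletion occurs at rate at least $1/2$, and there are at most $Q/2$ deletions in all. This proves the first claim.

For the second, let $\Xi=\sum(1-\kappa\rho)_+^2$, where the sum is over pairs of kinks and $\rho$ is their distance on the ring. Then $0\le\Xi\le Q^2$. The summand has first differences at most $2\kappa$ in absolute value and second differences at most $2\kappa^2$. It vanishes for $\rho\ge\tau/2-2$.

In a nonsingular state, a pair with $\rho\ge1$ therefore contributes at most $C\kappa^2$ to $\mathcal L\Xi$, while a pair with $\rho=0$ contributes at most $-\kappa$. In a singular state $\mathcal L\Xi\le4Q^2\kappa$, since deletions do not increase $\Xi$. By Dynkin's formula, the expected crowded time is at most

$$Q^2/\kappa+CQ^2\kappa t+4Q^3.$$

By (A.1), $\kappa^2t\ge1$ and $\kappa t\ge Q$. The bound is thus at most $CQ^2\kappa t\le CQ^{-13}t$. □

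*The Lyapunov function.* Represent kink positions in $(0,\tau)$. Let $\zeta$ be the first time that a kink is at $1/2$ or $\tau-1/2$. Up to time $\zeta$, slice 0 equals $x$ on $D$. For $0\le r\le\infty$ define

$$\psi(r)=(1-Qr/\tau)_+^2+Q^{-5}(1-r/\tau)_+^2 .$$

This function is convex and nonincreasing. It satisfies $|\psi'|\le3Q/\tau$, and $\psi'$ has Lipschitz constant at most $3Q^2/\tau^2$. Put $\omega_k=\psi'(k+\frac12)-\psi'(k-\frac12)\ge0$. For every kink position $r$,

$$-\psi'(r)=\sum_{r<k\le\tau}\omega_k,\qquad\text{and}\qquad\omega_k\ge2Q^{-5}\tau^{-2}\quad(1\le k<\tau). \tag{A.2}$$

For $i\in D_0$, let $r_i$ be the smallest position of a kink on worldline $i$, with $r_i=\infty$ if there is none. Let $\xi$ range over all kinks on $D_1$, with positions $r_\xi$. Define

$$\Phi^+=3Q^3\sum_{i\in D_0}\psi(r_i)+\sum_\xi\psi(r_\xi).$$

The weights of the kinks appearing in this expression total at most $3Q^4$. For $0\le k\le\tau$ let

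$$S_k=\{i\in D_0:r_i<k\},\qquad G_k=H_1(s^k|_{D_1})-\min H_1,$$

and let

$$f^+=\tau^{-1}\,\#\{1\le k<\tau:\ S_k\ne\emptyset\text{ or }G_k>0\}.$$

Before $\zeta$, the fraction of slices that are not correct on $D$ is at most $f^+$. Define $\Phi^-$ and $f^-$ by the reflection $k\mapsto-k$. The following estimates concern times before $\zeta$ and hold equally for $\Phi^-$.

*Regular states.* Consider a kink of worldline $i$ at $r=k+\frac12$, and write $z=s_i^k$. It steps right at rate $\min\{1,e^{2bz\phi_i(s^{k+1})}\}$ and left at rate $\min\{1,e^{-2bz\phi_i(s^k)}\}$. Suppose that

$$z\phi_i(s^k)\ge g,\qquad z\phi_i(s^{k+1})\ge g,\qquad|g|\le Q. \tag{A.3}$$

Then the right rate minus the left rate is at least $2bg-2\kappa^2$. Since $\psi'\le0$, Taylor's formula and (A.1) give

$$\mathcal L\psi(r)\le2bg\psi'(r)+\frac{6Q\kappa^2}\tau+\frac{3Q^2}{\tau^2}\le2bg\psi'(r)+9Q^{-11}\frac b\tau. \tag{A.4}$$

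First take $i\in D_0$ with $r_i<\infty$, so that $z=x_i$. If $(i,j)\in\mathcal E_0$, then $r_j\ne r_i$ by regularity. If $r_j>r_i$, spin $j$ equals $x_j$ in both slices adjacent to $r_i$. Bounding every other neighbor by its worst value, we see that (A.3) holds with

$$g_i=a_i+\sum_{j:(i,j)\in\mathcal E_0}|J_{ij}|\operatorname{sign}(r_j-r_i).$$

In $\sum_{i\in S_k}g_i$ the terms from edges of $\mathcal E_0$ inside $S_k$ cancel, so this sum equals $F(S_k)$. Put $r_*=\min_{i\in D_0}r_i$, with $r_*=\infty$ if $D_0$ is empty, and let

$$\Omega=\sum_{k:S_k\ne\emptyset}\omega_k=-\psi'(r_*).$$

By (A.2) and (C1),

$$\sum_{i:r_i<\infty}g_i\psi'(r_i)=-\sum_{k=1}^\tau\omega_kF(S_k)\le-\Omega/Q. \tag{A.5}$$

Next take a kink $\xi$ at $k+\frac12$ on the worldline of $i\in D_1$. Regularity and (C2) give $\phi_i(s^k)=\phi_i(s^{k+1})$, so (A.3) holds with $g_\xi=z\phi_i(s^k)$. If $r_\xi<r_*$, both slices equal $x$ on $D_0$, and $2g_\xi=G_{k+1}-G_k$. If $r_\xi>r_*$, these two quantities differ by at most $4Q$, and $|\psi'(r_\xi)|\le\Omega$. Since $G_0=0$, (A.2) yields

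$$\sum_\xi2g_\xi\psi'(r_\xi)\le-\sum_{k=1}^\tau\omega_kG_k+4Q^2\Omega. \tag{A.6}$$

Combining (A.4)–(A.6), and using that $G_k>0$ implies $G_k\ge1/Q$, we obtain

$$\mathcal L\Phi^+\le-b\Big(2Q^2\Omega+\sum_k\omega_kG_k\Big)+27Q^{-7}\frac b\tau\le\frac{-2f^++27/Q}{t}. \tag{A.7}$$

*Other states.* In a crowded state, the two rates of each kink differ by at most $2\kappa$. Hence

$$\mathcal L\Phi^+\le3Q^4\big(6Q\kappa/\tau+3Q^2/\tau^2\big)\le CQ^{12}/t.$$

In a singular state, a deletion can only remove nonnegative terms or increase some $r_i$, so it does not increase $\Phi^+$. A step changes $\Phi^+$ by at most $9Q^4/\tau$. Hence $\mathcal L\Phi^+\le18Q^5/\tau$. By Lemma 1, crowded and singular states together contribute at most $C/Q$ to $\mathbf E\int_0^{t\wedge\zeta}\mathcal L\Phi^+\,dv$.

*Conclusion.* Let $\Phi=\Phi^++\Phi^-$. By (ii), every initial kink is at distance at least $\tau/Q-1/2$ from 0, where $\psi\le2Q^{-5}$. Thus initially $\Phi\le12/Q$. At time $\zeta$ we have $\Phi\ge\psi(1/2)\ge1/2$.

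Apply Dynkin's formula at $t\wedge\zeta$, and use Lemma 1 to bound the integral of $f^\pm\le1$ over nonregular times. This gives

$$\mathbf P(\zeta\le t)+\frac1t\,\mathbf E\int_0^{t\wedge\zeta}(f^++f^-)\,dv\le\frac CQ. \tag{A.8}$$

The left side bounds the probability that the output is not correct on $D$, which proves the first claim.

If a worldline of $D_0$ has a kink, then $f^++f^-\ge(\tau-1)/\tau\ge1/2$. If it has one at time $t$, it has had one throughout $[0,t]$. By (A.8), with probability at least $1-C/Q$ we have $\zeta>t$ and no kink remains on $D_0$. On this event all slices equal $x$ on $D_0$. □

## Appendix B. Proof of Corollary 1

*Proof.* Let $s^*$ be the ground state. For $z=\pm1$, take $D=D_0=\{i:s_i^*=z\}$ and $x\equiv z$. Then $2F(S)$ is the increase in energy when $S$ is flipped in $s^*$. This is a certificate with margin $\gamma/2\ge1/Q$. The initial matrix has $2d\le Q$ kinks and satisfies (ii) for both signs. Apply the second claim of Theorem 1 twice. □

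## Appendix C. Proof of Theorem 2

Throughout, $Q=q^2$. The parameters (4) then meet the requirements of Theorem 1.

**Lemma 2.** Fix $D$ with $|D|\le m$ and $x\in\{\pm1\}^D$. The matrix drawn in Step 1 satisfies (i) and (ii) of Theorem 1 with probability at least $1-2m/q-\exp(-q\,60^{-m})$.

*Proof.* Here $\theta=\tanh(q/\tau)$. Each worldline is a symmetric two-state Markov chain with flip probability $(1-e^{-2q/\tau})/2\le q/\tau$, conditioned to return to its initial value after $\tau$ steps. The conditioning event has probability at least $1/2$. A worldline can therefore be sampled by rejection, and it has at most $2q$ kinks on average. By Markov's inequality, (i) fails with probability at most $2m/q$.

Cut the ring into $q$ equal arcs and condition on the slices at the cuts. The arcs of the different worldlines are then all independent. In each arc, consider the central window of radius $\tau/q^2$. Its distance from either end of the arc is at least $\tau/(4q)$. Over such a distance, every transition probability of the unconditioned chain is at least $(1-e^{-1/2})/2>0.19$. The probability of no flip in the window is at least $1-2/q\ge1/2$.

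Hence worldline $i$ equals $x_i$ throughout the window with conditional probability at least $0.19^2/2>1/60$. It follows that (ii) fails with probability at most $(1-60^{-m})^q$. □

**Lemma 3.** Under (M1) or (M2), almost surely each site $i$ belongs to a certificate $(D^{(i)},x^{(i)})$, determined by the instance, such that the following hold.

(a) For every $m\ge1$, with probability at least $1-Ce^{-cm}-C^m/Q$, the certificate has at most $m$ sites, has margin $1/Q$, and satisfies $R_j\le Q$ on $D^{(i)}$.

(b) Every configuration $s$ agrees with some ground state at all sites $i$ for which $s$ is correct on $D^{(i)}$.

*Proof.* *Ensemble (M1).* For $U\subset\mathcal V$, let $s^{U,\pm}$ be the almost surely unique minimizer of $H$ among configurations equal to $\pm1$ off $U$. Let $s^*$ be the ground state. The inequality $H(s\wedge s')+H(s\vee s')\le H(s)+H(s')$ gives

$$s^{U,-}\le s^{U',-}\le s^*\le s^{U',+}\le s^{U,+}\qquad(U\subset U'). \tag{C.1}$$

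Let $\mathcal B_n(j)$ be the box of radius $n$ about $j$. Call $j$ *bad* if $s_j^{\mathcal B_n(j),+}\ne s_j^{\mathcal B_n(j),-}$. Ding and Xia (2021, Theorem 2.1) proved that on $\mathbb Z^2$, for every $\sigma>0$, this event has probability at most $c^{-1}e^{-cn}$. The same bound holds on the torus when $L\ge10n$.

For such $L$, divide the torus into a grid of rectangles with sides between $n$ and $2n$. A rectangle contains a bad site with probability at most $4n^2c^{-1}e^{-cn}$. This event depends only on the fields in the rectangle and its eight neighbors. Among any $k$ rectangles, at least $k/25$ thus have mutually independent events. The number of connected sets of $k$ rectangles containing a given one is at most $C_1^k$, with $C_1$ universal. Fix $n$ large. A union bound then shows that the size of the connected cluster $K$ of bad sites containing $i$ has an exponential tail, uniformly in $L$.

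Let $\partial K$ be the outer boundary of $K$. If $i$ is not bad, take $K=\emptyset$ and $\partial K=\{i\}$. Put $U=K\cup\bigcup_{j\in\partial K}\mathcal B_n(j)$. By (C.1), both $s^{U,\pm}$ agree with $s^*$ on $\partial K$. By uniqueness of minimizers, they also agree with it on $K$. If $L<10n$, take $U=\mathcal V$ instead. In either case $|U|$ has an exponential tail and $s_i^{U,\pm}=s_i^*$.

Let $z=s_i^*$, and let $\bar s$ be the minimizer on $U$ with boundary value $-z$. Take $D^{(i)}=D_0$ to be the component of $i$ in $\{j:\bar s_j=z\}\subset U$, with $x\equiv z$. All outside neighbors of $D_0$ have value $-z$ in $\bar s$. So $2F(S)$ is the increase in energy when $S$ is flipped in $\bar s$, which is positive for $S\ne\emptyset$. This is a certificate, and (b) holds because $x_i=s_i^*$.

For a fixed connected set $D_0\ni i$, sign $z$, and nonempty $S\subset D_0$, the variable $F(S)$ is Gaussian with variance at least $\sigma^2$. It lies in $(0,1/Q)$ with probability at most $C/Q$. There are at most $C^m$ such choices with $|D_0|\le m$. This gives the margin in (a).

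*Ensemble (M2).* Call $j$ *pinned* if $|h_j|\ge\Delta+1$, and then set $x_j=\operatorname{sign}h_j$. A *cluster* is a component of unpinned sites joined by nonzero couplings. If $i$ is pinned, take $D^{(i)}=D_0=\{i\}$. Otherwise let $D_1$ be the cluster of $i$, let $D_0$ be the pinned sites with a nonzero coupling to it, and complete $x$ by a minimizer of $H_1$. Since $a_j\ge1$ at pinned sites, (C1) holds with margin 1.

The ground states are exactly the configurations that align every pinned spin with its field and minimize $H_1$ on every cluster. This proves (b).

Explore the cluster of $i$, revealing a field only when its site is reached through a nonzero coupling. After the first generation, the exploration is dominated by a branching process with binomial offspring whose mean is the left side of (2). Hence $|D^{(i)}|$ has an exponential tail.

Now fix a connected set containing $i$ and two configurations on it. Given which parameters vanish, the difference of their energies on the induced subgraph is either identically zero or has density at most $C$. Its absolute value lies in $(0,1/Q)$ with probability at most $C/Q$. Every difference of values of $H_1$ has this form, and there are at most $C^m$ choices with at most $m$ sites. This gives the margin in (a).

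Finally, in both ensembles, Markov's inequality shows that some $j$ within distance $m$ of $i$ has $R_j>Q$ with probability at most $C^m/Q$. □

*Proof of Theorem 2.* We may assume that $q$ is large. Take $m=\lfloor c_1\log q\rfloor$, with $c_1$ so small that $60^m\le\sqrt q$ and that $C^m\le q$ in Lemma 3. The matrix of Step 1 is independent of the instance. Lemmas 2 and 3 and Theorem 1 therefore give, for every $i$,

$$\mathbf P(\hat s\text{ is not correct on }D^{(i)})\le Cq^{-c}.$$

Lemma 3(b) and a union bound give the bound on $p$. Lemma 3(b) also gives

$$H(\hat s)-\min H\le2\sum_iR_i\,\mathbf I\{\hat s\text{ is not correct on }D^{(i)}\}.$$

Since $\mathbf ER_i^2\le C$, the Cauchy–Schwarz inequality gives the bound on $\varepsilon$, after decreasing $c$. It remains to substitute $N=q^{160}$. □

## Appendix D. Proof of Theorem 3

*Proof.* Put $\delta=1/(6\log(8t))$. Choose at least $cd$ edges whose closed neighborhoods are disjoint. For one of them, label the ends 1 and 2, write $J=J_{12}$, and set

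$$\bar h_l=h_l+\sum_{j\ne1,2}|J_{lj}|\quad(l=1,2),\qquad u=\bar h_1+\bar h_2.$$

Call the edge a *trap* if all couplings at its ends are nonnegative, $J\ge1/2$, every other neighbor $j$ of its ends has $h_j>\Delta$, $|\bar h_1|\le1/8$, and $u\in[\delta/2,\delta]$. The chosen edges are traps independently, each with probability at least $c\delta$.

Suppose that a trap is not in state $++$. Setting its neighbors to $+1$ does not raise the energy. Setting the trap to $++$ then lowers the energy by at least $\delta$. Hence $H(s)-\min H$ is at least $\delta$ times the number of traps not in state $++$.

Realize SA with two rate-one clocks per site, one proposing each sign, and with uniform acceptance variables. For each trap, use the same clocks, variables, and initial values to run an isolated pair $Y$ with coupling $J$ and fields $\bar h_1,\bar h_2$. The true external fields never exceed $\bar h_l$, and $J>0$, so the true pair stays below $Y$ coordinatewise. Given the instance, the pairs $Y$ of different traps are independent.

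From a mixed state, $Y$ jumps to each of $++$ and $--$ at rate one. Its exit rates from $++$ and $--$ are

$$\rho_\pm=\sum_{l=1,2}e^{-2\beta(J\pm\bar h_l)}.$$

They satisfy $\rho_-=e^{2\beta u}\rho_+$ and $\rho_-\le2e^{-\beta/2}$. Using the first relation when $\beta\le2\log(8t)$ and the second otherwise, we get $\rho_-\le2\rho_++1/(4t)$.

Let $z=\mathbf P(Y=--)+\frac12\mathbf P(Y\text{ is mixed})$. Then $z(0)=1/2$, and almost everywhere

$$z'=\tfrac12\{\rho_+\mathbf P(Y=++)-\rho_-\mathbf P(Y=--)\}\ge\tfrac12\rho_+(1-4z)-\frac1{8t}.$$

Thus $z'\ge-1/(8t)$ whenever $z\le1/4$, and so $z\ge1/8$ at the end of the run.

The events that a chosen edge is a trap and that its pair $Y$ does not end in $++$ are independent, each with probability at least $c\delta$. Therefore $\varepsilon\ge c\delta^2$ and $p\le e^{-cd\delta}$. □

## Appendix E. Proof of Theorem 4

Fix $w\ge4$, and let constants depend on $w$. Consider an isolated path of $w$ sites, with successive couplings $J_1,\dots,J_{w-1}$, such that

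$$J_1\in[0.4,0.5],\quad J_2,\dots,J_{w-1}\in[0.9,1],\quad h_1=a+u,\quad h_w=-a, \tag{E.1}$$

where $a\in[0.1,0.2]$ and $|u|\le0.01$. The interior fields are zero. Write $|+\rangle$ and $|-\rangle$ for the all-plus and all-minus basis states. Their energies are $-\sum_jJ_j\mp u$, and all other energies exceed both by at least 0.3. So the ground state is all-plus for $u>0$ and all-minus for $u<0$.

**Lemma 4.** There are $c_0,\eta>0$, depending only on $w$, with the following property. Let $t\ge1$ and $\delta=c_0t^{-2/w}$. Fix the couplings, the number $a$, and a monotone schedule of duration at most $t$. Then QA on the path fails with probability at least $1/4$ for a set of values $u$, with $\eta\delta\le|u|\le\delta$, of Lebesgue measure at least $\eta\delta$.

We use the following theorem of Stein and Wainger (1970). For each $n$ there is a constant $C_n$ such that, for every real polynomial $P$ of degree at most $n$ and all $0<r<r'$,

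$$\Big|\int_{r<|u|<r'}e^{\mathrm iP(u)}\frac{du}u\Big|\le C_n. \tag{E.2}$$

*Proof of Lemma 4.* Let $f(u)$ be the probability that the output is all-plus. We will show that, for $|u|\le\delta$,

$$\Big|f(u)-\int e^{\mathrm iP(u)}\,\mu(dP)\Big|\le\frac18, \tag{E.3}$$

where $\mu$ is a complex measure of total variation at most $C$ on real polynomials of degree at most $w$.

This suffices. Indeed, (E.2) and (E.3) give

$$\int_{\eta\delta}^\delta\frac{f(u)-f(-u)}u\,du\le C+\frac14\log\frac1\eta .$$

If the conclusion of the lemma failed, then $f(u)-f(-u)\ge1/2$ outside a set of measure less than $\eta\delta$. The integral would be at least $\frac12\log(1/\eta)-\frac32$, a contradiction for small $\eta$.

To prove (E.3), change time so that $A+B=1$. The duration is then at most $2t$, and the Hamiltonian is

$$\mathbf H_\lambda=(1-\lambda)\mathbf H-\lambda\sum_i\sigma_i^x,$$

with $\lambda(v)$ nonincreasing. By approximation in $L^1$, we may take $\lambda$ smooth and strictly decreasing from 1 to 0. This changes $f$ uniformly by at most 0.01.

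Let $\varphi(\lambda)$ be a piecewise smooth path of unit vectors, possibly with a jump, and let $E(\lambda)$ be real. By Duhamel's formula, the evolution over any time interval maps the initial value of $\varphi$ to its final value, up to a phase, with error at most

$$\operatorname{Var}(\varphi)+\int\|(\mathbf H_\lambda-E)\varphi\|\,dv. \tag{E.4}$$

Here $\operatorname{Var}$ is the total variation over that interval. We split the run at two constants $0<\lambda_2<\lambda_3<1$. All bounds below are uniform over (E.1).

*The initial part.* At $\lambda=1$ the lowest eigenvalue is simple, and its eigenvector is the initial state. Choose $\lambda_3$ so close to 1 that the positive lowest eigenvector has variation at most 0.01 on $[\lambda_3,1]$. Denote its value at $\lambda_3$ by $\chi(u)$, which is smooth in $u$. By (E.4), the state at $\lambda_3$ is within 0.01 of $\chi(u)$, up to a phase.

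*The final part.* For small $\lambda$, the spectral projection $\Pi_\lambda$ onto the two lowest eigenvalues is analytic in $\lambda$ (Kato 1966, chap. II). The map

$$V_\lambda=\Pi_\lambda\Pi_0(\Pi_0\Pi_\lambda\Pi_0)^{-1/2}$$

is an analytic isometry from the span of $|\pm\rangle$ onto the range of $\Pi_\lambda$. Let $K=V_\lambda^*\mathbf H_\lambda V_\lambda$, a real symmetric $2\times2$ matrix.

By the resolvent expansion, the coefficient of $\lambda^n$ in $\Pi_\lambda$ or $\mathbf H_\lambda\Pi_\lambda$ involves at most $n$ spin flips. Hence $K_{+-}=O(\lambda^w)$ and $\partial_\lambda K_{+-}=O(\lambda^{w-1})$. Second-order perturbation theory gives

$$m(\lambda):=K_{++}-K_{--}=-2u(1-\lambda)+\gamma\lambda^2+O(\lambda^3),$$

where the interior sites cancel and

$$\gamma=\frac{h_1}{J_1^2-h_1^2}+\frac{h_w}{J_{w-1}^2-h_w^2}\ge4(a-0.01)-1.3a\ge0.2 .$$

Put $\lambda_1=10\sqrt\delta$. If $\lambda_2$ is small, then $m\ge0.1\lambda^2$ and $|m'|\le C\lambda$ on $[\lambda_1,\lambda_2]$. On that interval $K$ has the eigenvector $(\cos\vartheta,\sin\vartheta)$, where $\vartheta=\frac12\arctan(2K_{+-}/m)$. The preceding bounds give $|\vartheta|\le C\lambda^{w-2}$ and $|\vartheta'|\le C\lambda^{w-3}$. Define

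$$\varphi(\lambda)=\begin{cases}V_\lambda(\cos\vartheta\,|+\rangle+\sin\vartheta\,|-\rangle),&\lambda_1\le\lambda\le\lambda_2,\\ V_\lambda|+\rangle,&0\le\lambda<\lambda_1.\end{cases}$$

This path has variation at most $C\lambda_2$, and $\varphi(0)=|+\rangle$. In the first range it is an exact eigenvector. In the second range, with $E=K_{++}$, the integrand in (E.4) is $|K_{+-}|\le C\lambda_1^w$. Its integral is at most $Ct\delta^{w/2}=Cc_0^{w/2}$.

Choose $\lambda_2$ small and then $c_0$ small, so that also $\lambda_1<\lambda_2$ and $\delta\le0.01$. The final part of the evolution then preserves $|+\rangle$ up to a phase and an error of 0.02. If $U(u)$ is the evolution from $\lambda_3$ to $\lambda_2$, we conclude that

$$\big|\sqrt{f(u)}-|g(u)|\big|\le0.03,\qquad g(u)=\langle+|U(u)\chi(u)\rangle. \tag{E.5}$$

*The middle part.* We first construct an eigenbasis that depends smoothly on $\lambda\in[\lambda_2,\lambda_3]$ and on the parameters (E.1). Add auxiliary spins 0 and $w+1$ without transverse field, and write the end fields as couplings to them. The original system is the sector $\sigma_0^z=\sigma_{w+1}^z=1$. Following Lieb, Schultz, and Mattis (1961), introduce the anticommuting operators

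$$\Gamma_{2j}=\Big(\prod_{l<j}\sigma_l^x\Big)\sigma_j^z,\qquad\Gamma_{2j+1}=\Big(\prod_{l<j}\sigma_l^x\Big)\sigma_j^y .$$

They satisfy $\mathrm i\Gamma_{2j}\Gamma_{2j+1}=\sigma_j^x$ and $\mathrm i\Gamma_{2j+1}\Gamma_{2j+2}=\sigma_j^z\sigma_{j+1}^z$. Thus

$$\mathbf H_\lambda=\frac{\mathrm i}4\sum_{n,l=1}^{2w+2}M_{nl}\Gamma_n\Gamma_l,$$

where $M$ is real, antisymmetric, and tridiagonal, with nonzero entries next to the diagonal. Every product of two of $\Gamma_1,\dots,\Gamma_{2w+2}$ preserves the sector.

The spectrum of $\mathrm iM$ is simple, because an eigenvector is determined by its first entry. It is symmetric about zero and has even size, so it does not contain zero. The parameters range over a box, so $M$ can be put into $2\times2$ block form by a smooth orthogonal change of basis. This writes $\mathbf H_\lambda$ as a linear combination of $w+1$ commuting Hermitian involutions, with both the coefficients and the involutions smooth in the parameters. Their joint eigenprojections within the sector are smooth, and their ranges admit smooth orthonormal frames over the box. We obtain a smooth orthonormal eigenbasis $e_n$ with smooth eigenvalues $E_n$, which are allowed to cross.

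The coordinates $y_n$ of the state in this basis satisfy

$$\dot y_n=-\mathrm iE_ny_n-\dot\lambda\sum_l\langle e_n,\partial_\lambda e_l\rangle y_l .$$

Iterate this equation in its second term. By monotonicity, we may use the values of $\lambda$ as integration variables. We obtain

$$g(u)=\sum_{r\ge0}\ \sum_{n_0,\dots,n_r}\ \int_{\lambda_3>l_1>\dots>l_r>\lambda_2}\rho(u)\,e^{-\mathrm i\Theta(u)}\,dl_1\cdots dl_r, \tag{E.6}$$

where the dependence of $\rho$ and $\Theta$ on the indices and integration variables is suppressed. The amplitude $\rho$ is a product of $r+2$ smooth inner products, so $|\rho|+|\partial_u\rho|\le C^{r+1}$. The phase is $\Theta(u)=\int E_{n(v)}(\lambda(v),u)\,dv$, where $n(v)$ changes from $n_{j-1}$ to $n_j$ when $\lambda$ passes $l_j$. Hence $|\partial_u^{w+1}\Theta|\le Ct$.

In (E.6), replace $\rho(u)$ by $\rho(0)$ and $\Theta$ by its Taylor polynomial of degree $w$ at zero. Call the result $\tilde g$. There are $2^{w(r+1)}$ index sequences of order $r$, and the integration region has volume at most $1/r!$. Therefore

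$$|g-\tilde g|\le C(\delta+t\delta^{w+1})\le Cc_0\le0.01$$

when $c_0$ is small. By the same count, $\tilde g$ is an integral of functions $e^{\mathrm iP(u)}$, with $\deg P\le w$, against a measure of total variation at most $C$. So is $|\tilde g|^2$.

By (E.5), $|f-|\tilde g|^2|\le0.04\times2.04<0.09$. Adding the smoothing error of 0.01 proves (E.3). □

*Proof of Theorem 4.* Take an integer $w\ge\max\{4,4/\alpha\}$. The graph is connected and has bounded degree. For large $d$, every site is therefore the start of a geodesic with $w$ sites. A greedy choice gives at least $cd$ such induced paths at mutual distance at least 2.

Say that a chosen path *fails* if all of the following occur:

- all couplings from it to the rest of the graph vanish;
- its interior fields vanish, and its other parameters satisfy (E.1) with $\eta\delta\le|u|\le\delta$;
- the measured configuration on it is not its ground state.

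Since $p_J,p_h<1$, the required zeros have probability at least $c$. The distribution of the remaining parameters dominates $c$ times Lebesgue measure on the box (E.1). An isolated path evolves as a tensor factor, so Lemma 4 shows that each path fails with probability at least $c\delta$.

Different paths involve disjoint sets of random parameters. Given the instance, the measurements on isolated paths are independent, with laws depending only on their own parameters. The failure events are therefore independent. Each failure adds at least $2\eta\delta$ to $H(\hat s)-\min H$. Hence

$$\varepsilon\ge c\delta^2\ge ct^{-4/w},\qquad p\le\exp(-cd\,t^{-2/w}).$$

Both claimed bounds follow from $4/w\le\alpha$. If $t\le d^K$, taking $\alpha=1/(2K)$ gives $p\le\exp(-c\sqrt d)$, and a union bound over runs proves the last statement. □
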